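# RELAXATION DEGREE VERSUS NUMBER OF ITERATIONS IN SUCCESSIVE CONVEX RELAXATION: SHARP WORST-CASE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Tunçel approximate the convex hull of a compact set $F\subset R^n$, given by quadratic inequalities, by repeating a semidefinite programming (SDP) relaxation of degree 2 and projecting onto $R^n$ after each iteration. We determine how much is gained in the worst case if every iteration uses a moment relaxation of degree $d$. For $n\ge2$ and normalized inequalities on the unit ball, with the error measured by the convex envelope of the constraint violation, the worst-case error after $k$ iterations is

(a) $\min\{1/k,\ n^2/d^2\}$ up to absolute constant factors,

(b) $(1-o(1))/k$ when $d=o(\sqrt k)$.

Thus raising the degree saves at most a constant fraction of the iterations until the degree is, up to a constant factor, large enough to finish in one iteration. The upper bounds hold for Lasserre's relaxation with spherical valid inequalities. The lower bounds hold even if an iteration may use, within degree $d$, all polynomial inequalities valid for the current convex set and all products of constraints. For each $d$, one problem in $R^3$ with $O(d)$ quadratic constraints has an optimality gap at least a constant times $1/(k+d^2)$ for every $k$.

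**Key words.** successive convex relaxation, semidefinite programming, moment relaxation, nonconvex quadratic optimization, lift-and-project, lower bound

**AMS subject classifications.** 90C22, 90C23, 90C26, 42A05

## 1. Introduction.

We are concerned with the problem

$$\text{maximize } c^Tx\quad\text{subject to } x\in F\equiv\{x\in R^n: p(x)\le0\ \ \forall p\in\mathcal P_F\},\tag{1.1}$$

where $\mathcal P_F$ is a family of quadratic functions and $F$ is compact. Extending the procedures of Lovász and Schrijver [14], Kojima and Tunçel [10] constructed compact convex sets $C_0\supseteq C_1\supseteq\cdots$ whose intersection is the convex hull c.hull$(F)$. An iteration of their method joins $\mathcal P_F$ with quadratic inequalities valid for $C_k$, forms the SDP relaxation, and projects it onto $R^n$.

Convergence can be slow. In the example of [10, Theorem 8.2], the error after $k$ iterations is at least of order $1/k$, even when all quadratic valid inequalities are used. Upper bounds on the number of iterations were given by Kojima and Takeda [9], and by Tunçel and Xu [17] for discretized versions. All of these results concern relaxations of degree 2.

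An obvious way to strengthen the method is to use Lasserre's relaxation [11] of a degree $d>2$ in each iteration. The accuracy of a *single* such relaxation has been studied closely. See Stengle [15] for an early lower bound, Fang and Fawzi [5] for a bound of order $n^2/d^2$ on the sphere, the survey [12], and the recent papers [2, 8, 18]. These works do not say what happens when the relaxation is iterated. Each iteration multiplies the cuts found in the previous one by polynomials, so one may hope that the two resources reinforce each other and give, for instance, an error of order $1/(kd^2)$ in fixed dimension.

We show that in the worst case they do not. Under the normalization and the measure of error described in section 2.1, and for every $n\ge2$, the worst-case error is of order
$$\min\{1/k,\ n^2/d^2\}.$$
The first term is achieved by $k$ iterations of degree 2, and the second by one iteration of degree $d$. When $d=o(\sqrt k)$, even the leading constant is that of degree 2.

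The main contribution is the lower bound. It applies to an idealized iteration that has access to every polynomial of degree at most $d$ that is nonnegative on $C_k$. It therefore covers Putinar-type, Schmüdgen-type, and reformulation-linearization steps of degree $d$ simultaneously. We know of no earlier lower bound that is sharp in both $k$ and $d$. The one feature of [10] that we retain is that $\mathcal P_F$ stays fixed and only a convex subset of $R^n$ passes from one iteration to the next. Section 7 shows that this restriction and the assumption $n\geq 2$ are both needed.

Several of our tools have precedents. The bound $1/k$ is a quantitative form of the shrinking-ball argument of [10, section 5.3], which was first quantified, for another measure of accuracy, in [9]. The bound for one iteration combines polynomial kernels [5, 12] with the reweighting of a moment functional by squares [1]. The lower bounds rest on the principle that a polynomial of low degree cannot concentrate on a thin set. This principle is familiar from the large sieve [4] and is similar in spirit to Grigoriev's knapsack bound [7]. Our task is to turn it into measures that respect all products of constraints and yet move the boundary of $C_k$ about as little as an iteration of degree 2 does.

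Section 2 fixes the definitions, and section 3 states the main results. The upper bounds are proved in section 4. Section 5 analyzes the three-dimensional example, and section 6 establishes the dependence on $n$. Section 7 describes two situations in which a higher degree does help.

## 2. Preliminaries.

**2.1. Normalized representations and the error of a relaxation.** Let $B$ be the closed Euclidean unit ball of $R^n$. We call $\mathcal P_F$ *normalized* if it contains $\|x\|^2-1$ and every $p(x)=\gamma+2q^Tx+x^TQx$ in $\mathcal P_F$ satisfies
$$Q\succeq -I\qquad\text{and}\qquad p\le1\ \text{ on }B.$$
Any representation of a compact set becomes normalized if we rescale $x$, add the ball constraint, and multiply each $p$ by a suitable positive number. The *violation* at $x\in B$ is
$$v(x)\equiv\max\Big\{0,\ \sup_{p\in\mathcal P_F}p(x)\Big\}.$$
An *affine minorant* is an affine function $a$ with $a\le v$ on $B$. Let $\bar v$ be the supremum of all affine minorants. The set $\{(x,t):x\in B,\ v(x)\le t\le1\}$ is compact, and so is its convex hull. By separation,
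$$\bar v(x)=\min\Big\{\sum_i\lambda_iv(y_i):\ x=\sum_i\lambda_iy_i,\ y_i\in B,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
In particular, $\bar v(x)=0$ exactly when $x\in$ c.hull$(F)$. For $C\subseteq B$, define
$$\operatorname{err}(C)\equiv\sup_{x\in C}\bar v(x),\qquad\operatorname{err}(\emptyset)\equiv0 .$$
This quantity controls both of the usual purposes of a relaxation.

(i) If $c^Tx\le\zeta+Lv(x)$ on $B$ for some $L>0$, then $c^Tx\le\zeta+L\operatorname{err}(C)$ on $C$.

(ii) If $v\ge\epsilon$ on $B$, then every nonempty $C\subseteq B$ has $\operatorname{err}(C)\ge\epsilon$.

**2.2. Two relaxations of degree $d$.** Throughout, $d\ge2$ is even and $C\subseteq B$ is compact and convex. As in [10], $\mathcal P^S(C)$ consists of the functions $\|y-z\|^2-\rho$, with $\rho>0$, that are nonpositive on $C$.

The weaker relaxation $R_d^S(C)$ is the projection of Lasserre's relaxation for $\mathcal P_F\cup\mathcal P^S(C)$. It consists of the points $\Lambda(y)=(\Lambda(y_1),\dots,\Lambda(y_n))$, where $\Lambda$ is a linear functional on the polynomials in $y$ of degree at most $d$ such that

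$$\begin{aligned}&\Lambda(1)=1,\qquad\Lambda(g^2)\ge0\quad(\deg g\le d/2),\\&\Lambda(g^2p)\le0\quad(\deg g\le d/2-1,\ \ p\in\mathcal P_F\cup\mathcal P^S(C)).\end{aligned}\tag{2.1}$$

For $d=2$, this is the iteration of [10, Theorem 3.1].

The stronger relaxation $R^\sharp_d(C)$ consists of the means of the probability measures $\mu$ on $C$ that satisfy $\int T\,d\mu\ge0$ whenever

$$T=g\prod_{j=1}^m(-p_j),\qquad m\ge0,\quad p_j\in\mathcal P_F,\quad g\ge0\text{ on }C,\quad\deg T\le d.\tag{2.2}$$

Here $g$ is a polynomial, not necessarily a sum of squares, and the $p_j$ need not be distinct. For $d=2$, this is at least as tight as the strongest iteration in [10].

Both operators send $\emptyset$ to $\emptyset$, produce compact convex sets, and preserve inclusions. Moreover,

$$\text{c.hull}(F\cap C)\subseteq R^\sharp_d(C)\subseteq R^S_d(C)\subseteq R^S_2(C)\subseteq C.\tag{2.3}$$

**2.3. Classical facts about polynomials.** Write $\langle G\rangle\equiv\frac1{2\pi}\int_{-\pi}^{\pi}G(\theta)\,d\theta$ and $G^-\equiv\max\{0,-G\}$. A real trigonometric polynomial $G$ of degree at most $M$ satisfies

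$$\langle|G'|\rangle\le M\langle|G|\rangle,\qquad\max|G'''|\le\tfrac12(M+1)^4\langle|G|\rangle,\tag{2.4}$$

$$\langle|G(\cdot+i\tau)|\rangle\le e^{M|\tau|}\langle|G|\rangle\qquad(\tau\in R).\tag{2.5}$$

The first inequality is Bernstein's inequality in $L^1$ [19, Chapter X]. The second holds because every Fourier coefficient has modulus at most $\langle|G|\rangle$. For (2.5), write $G(\theta)=e^{-iM\theta}P(e^{i\theta})$ with a polynomial $P$. The mean of $|P|$ over a circle about 0 increases with the radius. This settles $\tau\ge0$, and conjugation settles $\tau<0$.

We also use the Markov–Lukács theorem [16, section 1.21]. A polynomial $H(t)$ that is nonnegative on $[0,1]$ is a sum of terms $s^2$, $ts^2$, $(1-t)s^2$, and $t(1-t)s^2$, where the $s$ are polynomials and every term has degree at most $\deg H$. Substituting $t=\|y\|^2$ gives the following.

**Lemma 2.1.** *A polynomial in $y$ that depends only on $\|y\|$ and is nonnegative on $B$ can be written as $\sigma_0+(1-\|y\|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and neither term has larger degree than the polynomial.*

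## 3. Main results.

We study the following scheme.

**Successive Relaxation Method of Degree $d$.**

Step 0: Set $C_0=B$ and $k=0$.

Step 1: Choose a compact convex set $C_{k+1}$ with $R^\sharp_d(C_k)\subseteq C_{k+1}\subseteq R^S_d(C_k)$.

Step 2: Increase $k$ by one and return to Step 1.

Let $C_k^\sharp$ and $C_k^S$ be the iterates obtained by always choosing the smallest and the largest set, respectively. Every run satisfies $C_k^\sharp\subseteq C_k\subseteq C^S_k$. We prove lower bounds for $C^\sharp_k$ and upper bounds for $C_k^S$. The lower bounds also apply to methods that satisfy only the left inclusion in Step 1. These include the rank-2 SDP and linear programming methods of [10] and their analogues of degree $d$.

We begin with an example in $R^3$. For an even integer $N\ge80$, put
$$h\equiv\pi/N,\qquad\ell_j(x)\equiv x_2\cos jh-x_1\sin jh,\qquad f_j\equiv\ell_j\ell_{j+1},$$
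and consider the problem

$$\text{maximize }x_3\quad\text{subject to }\|x\|^2\le1,\quad 0\le x_3\le f_j(x)\quad(j=0,\dots,N-1).\tag{3.1}$$

Thus $\mathcal P_F$ consists of $\|x\|^2-1$, $-x_3$, and the $N$ functions $x_3-f_j$. Let $\zeta^\sharp_k$ and $\zeta_k^S$ be the maxima of $x_3$ over $C_k^\sharp$ and $C_k^S$.

**Theorem 3.1.** *The representation in* (3.1) *is normalized, and the optimal value is* 0.

(i) *If $d\le N/40$, then for every $k\ge1$,*
$$\frac1{(1+1100\,d/N)\,k+N^2}\ \le\ \zeta_k^\sharp\ \le\ \zeta_k^S\ \le\ \frac1k .$$

(ii) *If $d\ge2N$, then $\zeta_1^\sharp=0$.*

Taking $N=40d$ gives the example announced in the abstract. Taking $N/d$ large gives an example on which the strongest method of degree $d$ and the spherical method of degree 2 have asymptotically almost the same gap.

Let $E_n^\sharp(k,d)$ and $E_n^S(k,d)$ be the suprema of $\operatorname{err}(C_k^\sharp)$ and $\operatorname{err}(C_k^S)$ over all normalized representations in $R^n$.

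**Theorem 3.2.** *There are absolute constants $c_1,c_2,c_3>0$ such that, for all $n\ge2$, $k\ge1$, and even $d\ge2$,*

$$c_1\min\Big\{\frac1k,\frac{n^2}{d^2}\Big\}\ \le\ E_n^\sharp(k,d)\ \le\ E_n^S(k,d)\ \le\ \min\Big\{\frac1k,\frac{c_2n^2}{d^2}\Big\}.\tag{3.2}$$

*If $d^2\le k$, then also*

$$E_n^\sharp(k,d)\ \ge\ \frac1{k\,\big(1+c_3(d^2/k)^{1/3}\big)}.\tag{3.3}$$

*For each of the two lower bounds, there is a finite normalized representation, depending on $n,k,d$, for which $v$ is at least that bound everywhere on $B$ and yet $C_k^\sharp\ne\emptyset$.*

Consequently, the worst-case number of iterations needed to detect infeasibility has a threshold in $d$.

**Corollary 3.3.** *Let $n\ge2$ and $0<\epsilon\le c_1$, and consider the normalized representations with $v\ge\epsilon$ on $B$.*

(i) *For all of them, $C_k^S=\emptyset$ if $k>1/\epsilon$, and $C^S_1=\emptyset$ if $d^2>c_2n^2/\epsilon$.*

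(ii) *If $d^2\le c_1n^2/\epsilon$, then one of them has $C_k^\sharp\neq\emptyset$ for all $k\le c_1/\epsilon$.*

Part (i) follows from (3.2) and property (ii) in section 2.1. Part (ii) is the last assertion of Theorem 3.2 with $k=\lfloor c_1/\epsilon\rfloor$.

## 4. Upper bounds.

In this section, $\mathcal P_F$ is normalized and $n\geq1$.

**4.1. Violation and variance.**

**Lemma 4.1.** *Let $\Lambda$ satisfy* (2.1), *and let $a$ be an affine minorant. Then*
$$\Lambda(ag^2)\le\Lambda(\|y-z\|^2g^2)\qquad\text{for all }z\in R^n\text{ and }\deg g\le d/2-1.$$

*Proof.* If $\Lambda(g^2)=0$, the left side vanishes by the Cauchy–Schwarz inequality, and the right side is nonnegative. Otherwise, define $\Lambda'(f)\equiv\Lambda(fg^2)/\Lambda(g^2)$ for quadratic $f$, and put
$$x'\equiv\Lambda'(y),\qquad\Sigma\equiv\Lambda'\big((y-x')(y-x')^T\big)\succeq0 .$$
For $p\in\mathcal P_F$, we have $0\ge\Lambda'(p)=p(x')+\operatorname{trace}(Q\Sigma)$. The ball constraint gives $x'\in B$, and $Q\succeq-I$ gives $p(x')\le\operatorname{trace}\Sigma$. Hence
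$$\Lambda'(a)=a(x')\le v(x')\le\operatorname{trace}\Sigma\le\Lambda'(\|y-z\|^2).\qquad\square$$

**4.2. Many iterations.**

**Lemma 4.2.** $\operatorname{err}(C_k^S)\le1/k$ *for all $k\geq1$.*

*Proof.* Fix an affine minorant $a$. We show by induction that $ka(x)+\|x\|^2\le1$ on $C_k^S$. This is clear for $k=0$. Suppose that it holds for $k$, and let $x=\Lambda(y)\in C^S_{k+1}$. For every $\eta>0$, the function $ka(y)+\|y\|^2-1-\eta$ belongs to $\mathcal P^S(C_k^S)$. Lemma 4.1 with $g=1$ and $z=x$ now gives
$$1\ge\Lambda(ka+\|y\|^2)=ka(x)+\|x\|^2+\Lambda(\|y-x\|^2)\ge(k+1)a(x)+\|x\|^2.\qquad\square$$

**4.3. One iteration.**

**Lemma 4.3.** $\operatorname{err}(C_1^S)\le c_2n^2/d^2$ *for an absolute constant $c_2$.*

*Proof.* Since $\operatorname{err}\le1$, we may assume $\nu\equiv d/2-1\ge1$. We construct an approximate partition of unity on $B$ by squares $g_z^2$, with $g_z^2$ concentrated near $z$.

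Let $\omega\equiv\nu/6$ and $\tau\equiv2^{-\nu}$. Let $\phi$ be the positive multiple of $\max\{0,1-\|\xi\|^2/\omega^2\}$ with $\int_{R^n}\phi^2=1$. Integration in polar coordinates gives
$$\|\nabla\phi\|_{L^2}^2=\frac{n(n+4)}{2\omega^2}=\frac{18n(n+4)}{\nu^2}.$$
Put $e_\nu(t)\equiv\sum_{j=0}^\nu(it)^j/j!$. For real $|t|\le\omega$, both $|e_\nu(t)-e^{it}|$ and $|e_\nu'(t)-ie_\nu(t)|$ are at most $\omega^\nu/\nu!\le(e/6)^\nu\le\tau$. Define
$$g_z(y)\equiv\frac{(2\pi)^{-n/2}}{1+\tau}\int\phi(\xi)\,e_\nu(\xi^Ty)\,e^{-i\xi^Tz}\,d\xi .$$
This is a polynomial in $y$ of degree at most $\nu$, and it is real because $\phi$ is even. Since $\phi$ is Lipschitz with compact support, the coefficients of $g_z$ are square integrable against $(1+\|z\|^2)\,dz$. Thus
$$U(y)\equiv\int g_z(y)^2\,dz,\qquad W(y)\equiv\int\|y-z\|^2g_z(y)^2\,dz$$
are polynomials of degrees at most $d-2$ and $d$, and these integrals commute with linear functionals. Both polynomials depend only on $\|y\|$.

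As a function of $z$, the vector $(1+\tau)(z-y)g_z(y)$ is the Fourier transform of
$$-i\big[e_\nu(\xi^Ty)\nabla\phi(\xi)+\phi(\xi)\big(e_\nu'(\xi^Ty)-ie_\nu(\xi^Ty)\big)y\big].$$
Plancherel's theorem therefore shows that, on $B$,

$$1-4\tau\le\Big(\frac{1-\tau}{1+\tau}\Big)^2\le U\le1,\qquad W\le(\|\nabla\phi\|_{L^2}+\tau)^2.\tag{4.1}$$

Let $x=\Lambda(y)\in C_1^S$, and let $a$ be an affine minorant. Integrate Lemma 4.1 with $g=g_z$ over $z$, and then use (4.1) and Lemma 2.1. This gives
$$\Lambda(aU)\le\Lambda(W)\le(\|\nabla\phi\|_{L^2}+\tau)^2 .$$

The affine function $1-a$ is nonnegative on $B$. For unit vectors $u$, we have $2(1-u^Ty)=\|y-u\|^2+1-\|y\|^2$. Hence $1-a=\sigma+\lambda(1-\|y\|^2)$, with $\lambda\ge0$ and a quadratic sum of squares $\sigma$. Lemma 2.1, applied to $1-U$ and to $(1-U)(1-\|y\|^2)$, gives $\Lambda((1-a)(1-U))\ge0$. One more application gives
$$\Lambda(a(1-U))\le\Lambda(1-U)\le4\tau .$$
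Adding the two estimates, we obtain $a(x)\le(\|\nabla\phi\|_{L^2}+\tau)^2+4\tau=O(n^2/d^2)$. $\square$

## 5. Proof of Theorem 3.1.

We show that the iterates contain horizontal regular polygons at a fixed positive height. Lemma 5.1 constructs a measure on the vertices of such a polygon, and Lemma 5.2 bounds the shrinkage of the polygon in one iteration. In sections 5.1 and 5.2 we assume $d\le N/40$, so that $dh\le\pi/40$.

**5.1. A measure on the vertices of a regular polygon.** Call the integer multiples of $h$ *nodes*. Fix $0<\delta\le3h^2/4$. A real trigonometric polynomial $G$ is *$\delta$-admissible* if, for every node $t$ with $G(t)<0$, it has zeros $\alpha<t<\beta$ such that
$$\beta-\alpha\le2h,\qquad(t-\alpha)(\beta-t)=\delta .$$

**Lemma 5.1.** *There is a probability measure $\mu$ on the nodes modulo $2\pi$, symmetric about* 0, *such that*

(i) $\int G\,d\mu\ge0$ *for every $\delta$-admissible $G$ of degree at most $d$;*

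(ii) $\int(1-\cos\theta)\,d\mu\le\frac\delta2(1+325\,dh)$.

*Proof.* We first derive two inequalities for a $\delta$-admissible $G$ of degree at most $3d-2$.

Every component of $\{G<0\}$ has length at most $2h$. Indeed, a component containing a node lies in the corresponding interval $(\alpha,\beta)$, and any other component lies between consecutive nodes. On a component $J$ we have $|G|\le\frac12\int_J|G'|$, so $\int_J|G|\le h\int_J|G'|$. By (2.4),
$$\langle G^-\rangle\le3dh\langle|G|\rangle\le\tfrac14\langle|G|\rangle .$$
Therefore

$$\langle G\rangle\ge\tfrac12\langle|G|\rangle.\tag{5.1}$$

Next consider the three-point average
$$D(G)\equiv\Big(1-\frac\delta{h^2}\Big)G(0)+\frac\delta{2h^2}\big(G(h)+G(-h)\big)=G(0)+\delta\,G[-h,0,h],$$
where brackets denote divided differences. Let $t$ minimize $G$ over $\{-h,0,h\}$. If $G(t)\ge0$, then $D(G)\ge0$. Otherwise, take the zeros $\alpha,\beta$ belonging to $t$. Newton's interpolation formula gives $G(0)\ge G(t)=-\delta\,G[\alpha,\beta,t]$, and hence
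$$D(G)\ge\delta\big(G[-h,0,h]-G[\alpha,\beta,t]\big).$$
These divided differences are values of $G''/2$ at points of $[-h,h]$ and $[-3h,3h]$, respectively. In either case, (2.4) yields
$$D(G)\ge-2\delta h\max|G'''|\ge-81\,\delta hd^4\langle|G|\rangle .$$
With $\lambda\equiv162\,\delta hd^4$, it follows from (5.1) that

$$D(G)+\lambda\langle G\rangle\ge0.\tag{5.2}$$

We now localize (5.2) near 0 by means of the Jackson kernel
$$K(\theta)\equiv\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^4 .$$
It has degree $2d-2$ and satisfies $0\le K\le K(0)=1$ and $K(h)\ge1-(dh)^2/6\ge0.998$. Moreover,
$$\langle(1-\cos\theta)K\rangle=d^{-4}\Big\langle(1-\cos d\theta)\sum_{|j|<d}(d-|j|)e^{ij\theta}\Big\rangle=d^{-3}.$$
For a trigonometric polynomial of degree less than $2N$, the mean $\langle\cdot\rangle$ equals the average over the $2N$ nodes. Thus there is a symmetric probability measure $\mu$ on the nodes such that, for $\deg G\le d$,
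$$\int G\,d\mu=\frac{D(KG)+\lambda\langle KG\rangle}{D(K)+\lambda\langle K\rangle}.$$
If $G$ is $\delta$-admissible, so is $KG$. Hence (5.2) proves (i). The denominator is at least $K(h)$, so
$$\int(1-\cos\theta)\,d\mu\le\frac\delta{h^2}(1-\cos h)+\frac{\lambda d^{-3}}{0.998}\le\frac\delta2(1+325\,dh).\qquad\square$$

**5.2. One iteration on a polygon.** Fix $\epsilon>0$, and put
$$\Gamma\equiv1+1100\,d/N,\qquad\Pi(r)\equiv\text{c.hull}\{(r\cos jh,\ r\sin jh,\ \epsilon):0\le j<2N\}.$$

**Lemma 5.2.** *Let $\mathcal P_F$ be as in* (3.1). *If $\Pi(r)\subseteq C\subseteq B$ and $r^2\ge N^2\epsilon/2$, then $\Pi\big(\sqrt{r^2-\Gamma\epsilon}\big)\subseteq R^\sharp_d(C)$.*

*Proof.* We have
$$\epsilon/r^2\le h^2/2\le\sin(h/2)\sin(3h/2)=\sin^2h-\sin^2(h/2).$$
So there is a $\rho\in(h/2,h]$ with $\sin^2\rho=\sin^2(h/2)+\epsilon/r^2$. Let $\delta\equiv\rho^2-h^2/4\le3h^2/4$. From $\sin s\ge s(1-s^2/6)$ for $s\geq 0$, we obtain

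$$\frac\epsilon{r^2}=\sin(\rho-h/2)\sin(\rho+h/2)\ge\delta\Big(1-\frac{h^2}2\Big)\ge\frac\delta{1+h^2}.\tag{5.3}$$

Along the circle $x(\theta)\equiv(r\cos\theta,r\sin\theta,\epsilon)$,
$$f_j-x_3=r^2\big(\sin^2(\theta-(j+\tfrac12)h)-\sin^2\rho\big).$$
This function is negative exactly on the open intervals of half-length $\rho$ centered at the points of $(j+\frac12)h+\pi\mathbb Z$. A node in one of these intervals is at distance $h/2$ from its center. The distances from that node to the two endpoints therefore have product $\delta$.

Let $T$ be of the form (2.2). At a node $t$, the point $x(t)$ lies in $C$, so $g$, $x_3$, and $1-\|x\|^2$ are nonnegative there. If $T(x(t))<0$, some factor $f_j-x_3$ must be negative there. The zeros of that factor are zeros of $T(x(\theta))$. Thus $T(x(\theta))$ is $\delta$-admissible and has degree at most $d$.

Transfer the measure of Lemma 5.1 to the vertices of $\Pi(r)$. It shows that $(\kappa r,0,\epsilon)\in R_d^\sharp(C)$, where $\kappa\equiv\int\cos\theta\,d\mu>0$. By (5.3),
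$$1-\kappa^2\le2(1-\kappa)\le\frac\epsilon{r^2}(1+h^2)(1+325\,dh)\le\frac\epsilon{r^2}(1+326\,dh)\le\frac{\Gamma\epsilon}{r^2}.$$
Admissibility is invariant under shifts by $h$, so the shifted measures give the other vertices of $\Pi(\kappa r)$. Convexity completes the proof. $\square$

**5.3. Completion of the proof.** The bounds
$$-\tfrac12(x_1^2+x_2^2)\le f_j\le x_1^2+x_2^2$$
show that the matrix of $x_3-f_j$ satisfies $Q\succeq-I$. They also give $x_3-f_j\le x_3+(1-x_3^2)/2\le1$ on $B$. Hence the representation is normalized.

Since $\ell_N=-\ell_0$,

$$\prod_{j=0}^{N-1}f_j+\Big(\prod_{j=0}^{N-1}\ell_j\Big)^2=0.\tag{5.4}$$

At every point, some $f_j$ is therefore nonpositive. It follows that $x_3$ is an affine minorant. As the origin is feasible, the optimal value is 0. Lemma 4.2 gives $\zeta_k^S\le1/k$.

For the lower bound in (i), take
$$\epsilon\equiv\frac1{\Gamma k+N^2},\qquad r_i^2\equiv\Big(\frac{N^2}2+(k-i)\Gamma\Big)\epsilon\quad(i=0,\dots,k).$$
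Then $r_0^2+\epsilon^2\le1$, so $\Pi(r_0)\subseteq B$. Lemma 5.2 and induction give $\Pi(r_i)\subseteq C_i^\sharp$ for $i\leq k$. Hence $\zeta_k^\sharp\ge\epsilon$.

For (ii), substitute $f_j=(f_j-x_3)+x_3$ in (5.4) and expand the first product. This writes 0 as a sum of polynomials of the form (2.2), one of which is $x_3^N$. Every measure in the definition of $R_d^\sharp(B)$ must then satisfy $\int x_3^N\,d\mu=0$. Since $N$ is even, it is supported on $\{x_3=0\}$. $\square$

## 6. Proof of Theorem 3.2.

To obtain the factor $n^2$, we use constraints that exclude small balls. The main step is Lemma 6.2. It says that the uniform measure on the unit sphere satisfies all products of degree at most $M$ of such constraints, provided that their radius is at most a small multiple of $n/M$.

**6.1. Counting nearby zeros.** For a real trigonometric polynomial $G\not\equiv0$, let $Z_s(\theta)$ be the number of its complex zeros within distance $s$ of $\theta\in R$, counted with multiplicity.

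**Lemma 6.1.** *If $\deg G\le M$ and $s>0$, then*
$$\langle e^{Z_s}|G|\rangle\le\exp(eMs)\langle|G|\rangle,\qquad\langle Z_s|G|\rangle\le eMs\,\langle|G|\rangle .$$

*Proof.* Apply Jensen's formula on the disk of radius $es$ about $\theta$. Each zero within distance $s$ contributes at least 1. By concavity of the logarithm,
$$e^{Z_s(\theta)}|G(\theta)|\le\frac1{2\pi}\int_0^{2\pi}|G(\theta+es\,e^{i\varphi})|\,d\varphi .$$
This is trivially true when $G(\theta)=0$. Averaging over $\theta$ and using (2.5) proves the first inequality. The second follows from the first by convexity of the exponential function, applied to the probability measure proportional to $|G|\,d\theta$. $\square$

**6.2. Products of excluded-ball constraints.** Let $S$ be the unit sphere of $R^n$. Integrals over $S$ are taken with respect to the uniform probability measure.

**Lemma 6.2.** *Let $M\ge n\ge5$ and $0<\rho\le n/(100M)$. Suppose that*
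$$T(y)=g(y)\prod_{j=1}^m\big(\|y-z_j\|^2-\sin^2\rho\big)$$
*has degree at most $M$, where $z_j\in R^n$ and the polynomial $g$ is nonnegative on $S$. Then $\int_ST\ge0$.*

*Proof.* We may assume $\int_S|T|=1$, and we absorb into $g$ all factors that are nonnegative on $S$. On $S$, a remaining factor equals $\cos^2\rho+\|z_j\|^2-2z_j^Ty$. Since $\cos^2\rho+\|z_j\|^2\ge2\|z_j\|\cos\rho$, it is a positive multiple of
$$b_j(y)\equiv\cos\rho_j-u_j^Ty,\qquad\|u_j\|=1,\quad0<\rho_j\le\rho .$$
Let $\theta_j(y)\in[0,\pi]$ be the angle between $y$ and $u_j$. On $S$, write $T=b_jT_j$ with a polynomial $T_j$ of degree at most $M$.

*Each small cap carries little mass.* We claim that

$$\int_{\theta_j\le2\rho}|T_j|\le\eta\int_S|T_j|,\qquad\eta\equiv\exp(2-0.89n).\tag{6.1}$$

For a unit vector $w\perp u_j$, let
$$G(t)\equiv T_j(u_j\cos t+w\sin t)\sin^{n-2}t .$$
It has degree at most $2M$. Unless $G\equiv0$, its zero at 0 gives $Z_{2\rho}\ge n-2$ on $[-2\rho,2\rho]$. By Lemma 6.1 and $4eM\rho\le0.11n$,
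$$\int_{-2\rho}^{2\rho}|G|\le\eta\int_{-\pi}^\pi|G|.$$
Averaging over $w$ is integration in polar coordinates about $u_j$, and it proves (6.1).

*Few caps are near a typical point.* We claim that

$$\sum_{j=1}^m\int_{\theta_j\le s}|T|\le9Ms\qquad(s\ge\rho).\tag{6.2}$$

For $s>1$, this follows from $m\le M$. Let $\rho\le s\le1$, and consider a great circle $y\cos t+w\sin t$ through a point $y$ with $\theta_j(y)\le s$. Along this circle, $b_j$ equals $\cos\rho_j-A\cos(t-t_0)$, where $0<A\le1$ and $A\cos t_0=\cos\theta_j(y)$. We may thus take $|t_0|\le s$, and we have $A\ge\cos s$.

If $A\geq\cos\rho_j$, this function has a real zero within distance $\rho$ of $t_0$. Otherwise it has a zero $t_0+i\tau$ with $\cosh\tau\le1/\cos s$, so that $|\tau|\le\tan s\le2s$. In both cases it has a zero of modulus at most $3s$.

Consequently, along any great circle on which $T\not\equiv0$, the number of indices $j$ with $\theta_j\le s$ is at most the function $Z_{3s}$ for the restriction of $T$. Apply the second inequality of Lemma 6.1 and average over all great circles. Since $3e<9$, this proves (6.2).

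*The negative part of $T$ is small.* Wherever $T<0$, some $b_j$ is negative, and there $\theta_j<\rho$ and $|b_j|\le\rho^2/2$. For $\theta_j>2\rho$, on the other hand,
$$b_j\ge\cos(\theta_j/2)-\cos\theta_j=2\sin(3\theta_j/4)\sin(\theta_j/4)\ge\theta_j^2/\pi^2\ge\theta_j^2/10 .$$
Here we used that $(\sin t)/t$ decreases on $(0,\pi)$. Since $\eta<1/2$, (6.1) gives
$$\int_ST^-\le\frac{\rho^2}2\sum_j\int_{\theta_j\le2\rho}|T_j|\le\eta\rho^2\sum_j\int_{\theta_j>2\rho}|T_j|\le10\eta\rho^2\sum_j\int_{\theta_j>2\rho}\frac{|T|}{\theta_j^2}.$$
Write $\theta_j^{-2}=\int_{\theta_j}^\infty2s^{-3}ds$ and use (6.2). The last sum is then at most $\int_{2\rho}^\infty18Ms^{-2}ds=9M/\rho$. For $n\ge5$, we conclude that
$$\int_ST^-\le90\,\eta\rho M\le0.9\,n\exp(2-0.89n)<\tfrac12 .$$
Hence $\int_ST=1-2\int_ST^->0$. $\square$

**6.3. A concentrated polynomial density.**

**Lemma 6.3.** *Let $n\geq2$ and $L\ge2$ be integers. There is a $\kappa\ge1-90/L^2$ such that, for every $u\in S$, some probability density $K_u$ on $S$ is a polynomial of degree at most $nL$ and has mean $\kappa u$.*

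*Proof.* Let $\theta$ be the angle between $y$ and $u$, and take $K_u$ proportional to
$$J(\theta)\equiv\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^{2n}.$$
This is a polynomial in $\cos\theta=u^Ty$ of degree $n(L-1)$. Put $b\equiv\pi/L$. Then $J\ge(2/\pi)^{2n}$ on $[0,b]$, and $J\le(b/\theta)^{2n}$ on $(0,\pi]$. Therefore
$$\int_0^\pi J\sin^{n-2}\theta\,d\theta\ge\Big(\frac2\pi\Big)^{3n-2}\frac{b^{n-1}}{n-1},\qquad\int_{4b<\theta\le\pi}\theta^2J\sin^{n-2}\theta\,d\theta\le\frac{4^{1-n}b^{n+1}}{n-1}.$$
The ratio of the second bound to the first is $(\pi/2)(\pi^3/32)^{n-1}b^2\le2b^2$. Thus $\int_S\theta^2K_u\le18b^2$. By symmetry, the mean is $\kappa u$ with
$$\kappa=\int_SK_u\cos\theta\ge1-9b^2\ge1-90/L^2.\qquad\square$$

**6.4. Completion of the proof.** The upper bounds follow from Lemmas 4.2 and 4.3, because $C_k^S\subseteq C_1^S$. For each lower bound, it suffices to give a finite normalized representation for which $C_k^\sharp\neq\emptyset$ and $v$ is at least that bound on $B$.

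First let $n\ge2$. Choose an even $N\ge40d$, put $\epsilon\equiv1/(\Gamma k+N^2)$, and take

$$\mathcal P_F\equiv\{\|x\|^2-1\}\cup\{\epsilon-f_j(x):0\le j<N\}.\tag{6.3}$$

This representation is normalized, and (5.4) gives $v\ge\epsilon$ on $B$. The proofs in sections 5.2 and 5.3 apply with the polygons placed in the $(x_1,x_2)$-plane and with the constant $\epsilon$ in place of $x_3$ in the constraints. They show that $C_k^\sharp\ne\emptyset$.

If $d^2\le k$, let $N$ be the least even integer with $N\geq40(dk)^{1/3}$. Then $40d\le N\le41(dk)^{1/3}$ and $1/\epsilon\le k+1709(dk)^{2/3}$. This proves (3.3). The choice $N=40d$ gives $1/\epsilon\le29k+1600d^2$, which proves the lower bound in (3.2) for $n\le4$.

Now let $n\ge5$, and put
$$L\equiv\lceil14\sqrt k\,\rceil,\qquad M\equiv nL+d,\qquad\sqrt\epsilon\equiv\frac n{400M}.$$
Choose a finite set $\mathcal Z$ such that every point of $B$ is within distance $\sqrt\epsilon/2$ of $\mathcal Z$, and take
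$$\mathcal P_F\equiv\{\|x\|^2-1\}\cup\{\epsilon-\|x-z\|^2:z\in\mathcal Z\}.$$
This representation is normalized. On $B$ we have
$$v\ge\tfrac34\epsilon\ge\tfrac34\cdot6400^{-2}\min\{1/k,\ n^2/d^2\}.$$

Suppose that $rB\subseteq C\subseteq B$ with $r\ge1/2$. Define $\rho\in(0,\pi/2)$ by $\sin\rho=\sqrt\epsilon/r$. Then $\rho\le\pi\sqrt\epsilon\le n/(100M)$. For any $T$ of the form (2.2), the polynomial $K_u(y)T(ry)$ satisfies the assumptions of Lemma 6.2. The measure with density $K_u$, transferred to $rS$, therefore shows that $\kappa ru\in R_d^\sharp(C)$. Since $u$ is arbitrary, $\kappa rB\subseteq R_d^\sharp(C)$.

Our choice of $L$ gives $\kappa\ge1-1/(2k)$, so $\kappa^i\ge1/2$ for $i\le k$. By induction, $\kappa^iB\subseteq C_i^\sharp$ for $i\le k$. In particular, $C_k^\sharp\ne\emptyset$. $\square$

## 7. Further discussions: when a higher degree helps.

We show that Corollary 3.3(ii) fails in one dimension, and that it also fails if the method may enlarge $\mathcal P_F$. Both arguments use the polynomial $\psi_L$ of degree $L-1$ defined by
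$$\psi_L(\sin^2\theta)=\frac{\sin^2L\theta}{L^2\sin^2\theta}.$$
For $0\le t\le1$, it satisfies

$$0\le\psi_L(t)\le1,\qquad t\,\psi_L(t)\le L^{-2},\qquad\psi_L(t)\ge1-L^2t.\tag{7.1}$$

The last inequality follows from $\psi_L(0)=1$ and Markov's inequality [3], which gives $|\psi_L'|\le(L-1)^2$ on $[0,1]$.

**7.1. One dimension.**

**Theorem 7.1.** *Let $n=1$, let $\mathcal P_F$ be normalized, and suppose that $v\ge\epsilon>0$ on $B$. Then $C_k^S=\emptyset$ for $k>16/(\epsilon d^2)+d^2/2$.*

*Proof.* Let $\Lambda(y)\in C^S_{k+1}$, and let $b$ be the right endpoint of $C_k^S$. Put $t\equiv(b-y)/2$ and $L\equiv d/2$. The function $4t(t-1)$ belongs to $\mathcal P^S(C_k^S)$. Use the Markov–Lukács theorem together with $t=t^2+t(1-t)$ and $1-t=(1-t)^2+t(1-t)$. As $d$ is even, $\Lambda$ is nonnegative on every polynomial of degree at most $d$ that is nonnegative for $0\le t\le1$.

Lemma 4.1 with $a\equiv\epsilon$, $g=\psi_L(t)$, and $z=b$, together with (7.1), gives
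$$\epsilon\big(1-2L^2\Lambda(t)\big)\le\epsilon\Lambda(\psi_L^2)\le4\Lambda(t^2\psi_L^2)\le4\Lambda(t)/L^2 .$$
Thus every iteration moves the right endpoint to the left by at least $2\big(16/(\epsilon d^2)+d^2/2\big)^{-1}$. The interval $B$ has length 2. $\square$

For $d\le\epsilon^{-1/4}$, this is $O(1/(\epsilon d^2))$ iterations. In the plane, the measures of section 5 avoid this gain by spreading along the boundary of the polygon, which hardly moves their means inward.

**7.2. Keeping nonconvex inequalities.** Let $\mathcal P_0\equiv\mathcal P_F$. Call a linear functional $\Lambda$ on the polynomials of degree at most $d$ *feasible for $\mathcal P_k$* if $\Lambda(1)=1$ and $\Lambda$ is nonnegative on all polynomials
$$g^2,\qquad-g^2p,\qquad g^2pp'\qquad(p,p'\in\mathcal P_k)$$
of degree at most $d$. Let $\mathcal P_{k+1}$ consist of all quadratic functions $p$ with $\Lambda(p)\le0$ for every such $\Lambda$. These families increase with $k$, and all of them represent $F$.

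This is a conceptual scheme in the spirit of the dynamic inequality generation of Ghaddar, Vera, and Anjos [6]. Unlike the methods of section 3, it retains nonconvex quadratic inequalities.

**Theorem 7.2.** *Let $d\ge4$, let $\mathcal P_F$ be normalized, and suppose that $v\ge\epsilon>0$ on $B$. Then no functional is feasible for $\mathcal P_k$ for some*
$$k=O\Big(\frac n{\epsilon d^2}+n\log\frac2\epsilon\Big).$$

*Proof.* Say that $\mathcal P_k$ *has level $s$* if it contains $s-\|y-z\|^2$ for every $z\in R^n$. The proof of Lemma 4.1 uses only the constraints in $\mathcal P_F$, so $\mathcal P_1$ has level $\epsilon$. A level greater than 1 contradicts the ball constraint.

Suppose that $\mathcal P_k$ has level $s\in(0,1]$, and let $\Lambda$ be feasible for it. Put
$$x\equiv\Lambda(y)\in B,\qquad u\equiv y-x,\qquad t\equiv\|u\|^2,\qquad V\equiv\Lambda(t).$$
We have $4-t=2(1-\|y\|^2)+2(1-\|x\|^2)+\|y+x\|^2$. By the Markov–Lukács theorem, a polynomial in $t$ that is nonnegative on $[0,4]$ therefore has the form $\sigma_0+(1-\|y\|^2)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ and no increase in degree. Such a polynomial may thus multiply any constraint in $\mathcal P_k$, within total degree $d$.

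Let
$$L\equiv\min\{d/2-1,\lfloor s^{-1/2}\rfloor\},\qquad K\equiv\psi_L(t/4),\qquad b\equiv\sqrt{s/n}.$$
Then $K$ has degree at most $d-4$ in $y$. If $\mathbf e_i$ denotes the $i$th unit vector, expansion gives
$$\frac12\sum_{i=1}^n\sum_{\pm}(b\pm u_i)^2\big(\|u\mp b\mathbf e_i\|^2-s\big)=(t-s)\Big(t+s-\frac{3s}n\Big)-\frac{2s^2}n .$$
After multiplication by $K$, the left side has a nonnegative $\Lambda$-value. By (7.1), the polynomial $5/L^2-K\cdot(t+s-3s/n)$ is nonnegative for $0\le t\le4$. It has degree at most $d-2$ in $y$, so it may multiply the constraint $t-s\ge0$. Combining these two facts with (7.1), we find
$$\frac5{L^2}(V-s)\ge\frac{2s^2}n\Lambda(K)\ge\frac{2s^2}n\Big(1-\frac{L^2V}4\Big).$$
If $V\le2s$, the right side is at least $s^2/n$. Whether or not $V\le2s$, we therefore have
$$V\ge s+\frac{L^2s^2}{5n}\ge s'\equiv s+\frac s{80n}\min\{d^2s,\,4\}.$$
Since $\Lambda(\|y-z\|^2)\ge V$ for all $z$, the family $\mathcal P_{k+1}$ has level $s'$.

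Starting from level $s$, the level thus doubles or exceeds 1 within $1+20n+80n/(d^2s)$ iterations. Summing over $s=2^i\epsilon\le1$ proves the theorem. $\square$

For fixed $n\geq2$ and $d$ a small constant multiple of $\epsilon^{-1/2}$, this scheme needs $O(\log(1/\epsilon))$ iterations. By Corollary 3.3, every method of section 3 needs order $1/\epsilon$ iterations in the worst case.

## 8. Concluding remarks.

In the worst case and in dimension at least two, the spherical method of Kojima and Tunçel is optimal up to a constant factor among the successive relaxation methods of degree $d=O(n\sqrt k)$. It is asymptotically optimal among those of degree $d=o(\sqrt k)$. These statements do not exclude a benefit from a higher degree on particular problems. Theorem 7.2 identifies a change that gives a general benefit for detecting infeasibility, namely retaining the nonconvex quadratic inequalities that the projection discards.

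Two questions remain open. First, we do not know whether the leading constant 1 in (3.3) persists throughout the range $d=o(n\sqrt k)$. Second, our examples have more constraints as $d$ grows: $O(d)$ suffice in (3.1) and (6.3), whereas the excluded-ball examples in section 6.4 use a number exponential in $n$. For infeasible examples in fixed dimension, some growth is unavoidable, because an infeasible system of $m$ quadratic inequalities in $n$ variables has a Positivstellensatz refutation whose degree is bounded in terms of $m$ and $n$ [13]. The worst-case error as a function of $k$, $d$, $n$, and $m$ together is not determined here.

## REFERENCES

[1] B. Barak, P. K. Kothari, and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, in Proceedings of the 49th ACM Symposium on Theory of Computing, 2017, pp. 975–988.

[2] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

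[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[4] D. L. Donoho and B. F. Logan, *Signal recovery and the large sieve*, SIAM J. Appl. Math., 52 (1992), pp. 577–591.

[5] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program., 190 (2021), pp. 331–360.

[6] B. Ghaddar, J. C. Vera, and M. F. Anjos, *A dynamic inequality generation scheme for polynomial programming*, Math. Program., 156 (2016), pp. 21–57.

[7] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity, 10 (2001), pp. 139–154.

[8] D. Henrion and M. Safey El Din, *Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization*, arXiv:2609.20544, 2026.

[9] M. Kojima and A. Takeda, *Complexity analysis of successive convex relaxation methods for nonconvex sets*, Math. Oper. Res., 26 (2001), pp. 519–542.

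[10] M. Kojima and L. Tunçel, *Cones of matrices and successive convex relaxations of nonconvex sets*, SIAM J. Optim., 10 (2000), pp. 750–778.

[11] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[12] M. Laurent and L. Slot, *An overview of convergence rates for sum of squares hierarchies in polynomial optimization*, arXiv:2408.04417, 2024.

[13] H. Lombardi, D. Perrucci, and M.-F. Roy, *An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem*, Mem. Amer. Math. Soc., 263 (2020).

[14] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0-1 optimization*, SIAM J. Optim., 1 (1991), pp. 166–190.

[15] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity, 12 (1996), pp. 167–174.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

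[17] L. Tunçel and S. Xu, *Complexity Analyses of Discretized Successive Convex Relaxation Methods*, Research Report CORR 99-37, University of Waterloo, 1999.

[18] Y. Zhao and T. Gan, *Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares*, arXiv:2610.26976, 2026.

[19] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, Cambridge, 1959.
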